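# On the asymptotics of penalized splines with degenerate and singular designs

Claude

*Autonomous unpublished manuscript*

## Summary

We find the pointwise limiting distribution of P-splines with equally spaced knots, for any degree and any penalty order $m$, without assuming that the design has a positive continuous density. The design must satisfy a doubling-type condition on each side of the point of estimation. This allows jumps, power-type zeros and poles of the density, and some singular distributions. The ratio of the knot spacing to the bandwidth is assumed to vanish at least as fast as a power of the bandwidth. A P-spline turns out to have two bandwidths, one on each side. The smaller one governs the variance and, when the regression function has $2m$ continuous derivatives, their geometric mean governs the shrinkage bias. For regularly varying designs the asymptotic mean and variance are obtained in closed form. For power-law designs and negligible modelling bias, the minimax rate is attained at an interior point exactly when the exponents on the two sides agree.

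*Some key words*: Asymptotic bias; Degenerate design; Difference penalty; Doubling measure; Equivalent kernel; Mellin transform; P-spline.

## 1. Introduction

Consider observations $y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, with $f$ bounded and design points $x_i\in[0,1]$ that may depend on $n$. The errors are independent, with mean zero and variance $\sigma^2(x_i)$, and their squares are uniformly integrable over $i$ and $n$. The design is nonrandom unless stated otherwise.

Let $B_1,\ldots,B_{K+p}$ be the B-splines of degree $p\ge0$ on the knots $k/K$, $k\in\mathbb Z$, that do not vanish identically on $(0,1)$. When $p=0$, each knot in $[0,1]$ is assigned to one adjoining bin inside $[0,1]$. The P-spline of Eilers & Marx (1996) is $\hat f=\sum_k\hat b_kB_k$, where $\hat b$ minimizes

$$\sum_{i=1}^n\Big\{y_i-\sum_{k=1}^{K+p}b_kB_k(x_i)\Big\}^2+\lambda^*\sum_{k=m+1}^{K+p}(\Delta^mb_k)^2 .\tag{1}$$

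Here $\Delta b_k=b_k-b_{k-1}$. The integers $p$ and $m\ge1$ are fixed, while $K$ and $\lambda^*>0$ depend on $n$. We write $\lambda=\lambda^*K^{1-2m}/n$ and $\hat f(z)=\sum_iw_i(z)y_i$.

Li & Ruppert (2008) proved that $\hat f(x)$ is asymptotically normal, with explicit mean and variance, for equally spaced data and $(p,m)=(0,1)$, $(0,2)$ or $(1,1)$. They handled smooth unequally spaced designs by moving the knots to sample quantiles, and asked what happens if the knots stay equally spaced. Wang et al. (2011) and Xiao et al. (2012) extended the limit theorem to general $p$ and $m$. Claeskens et al. (2009) and Xiao (2019) studied local bias and variance for designs with a positive continuous density, and Schwarz & Krivobokova (2016) found kernels that connect regression splines with smoothing splines. In all of this work the design is close to uniform on short intervals, and with many knots the interior equivalent kernel is that of Silverman (1984). Designs whose density vanishes or is unbounded have been studied for local polynomials and from the minimax point of view (Hall et al., 1997; Gaïffas, 2005). We know of no limiting distribution for penalized splines under such designs.

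This paper gives a limit theory that needs no design density. The main assumptions are a doubling-type condition on each side of $x$ and a knot spacing that is smaller than the bandwidth by a power of the bandwidth. Theorems 1 and 2 cover all $p$ and $m$, and contain Theorems 1–4 of Li & Ruppert (2008) as special cases. The equivalent kernel is in general no longer Silverman's.

The main new feature is that there is a left bandwidth $h_-$ and a right bandwidth $h_+$, possibly of different orders. If $f$ has $2m$ continuous derivatives near $x$, the scale of the shrinkage bias is $(h_-h_+)^m$. In § 3 we evaluate the constants for regularly varying designs. In § 4 we show that, for power-law designs with negligible modelling bias, the best rate of convergence takes every value between the boundary rate and the interior rate as the design exponent on one side varies.

## 2. General designs

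### 2·1. Overview

Fix $x\in[0,1)$, and assume throughout that $\sigma^2$ is continuous and positive at $x$. Let $\mu$ be a probability measure on $[0,1]$ without atoms, the limiting design, and put

$$F_+(t)=\mu([x,x+t]),\qquad F_-(t)=\mu([x-t,x)).$$

Define $F_{n\pm}$ in the same way from the empirical distribution of the $x_i$. It is immaterial on which side design points equal to $x$ are counted. Statements involving $\pm$ apply to both signs if $x>0$, and only to the plus sign if $x=0$.

*Condition* 1. We have $F_\pm(t)>0$ for $t>0$ and, for every $\eta\in(0,1)$,

$$\liminf_{t\downarrow0}\frac{F_\pm(t)-F_\pm(t-\eta t)}{F_\pm(2t)}>0 .$$

No relation between the two sides is assumed. Define the one-sided bandwidths, the smaller bandwidth and the effective sample size by

$$h_\pm^{2m-1}F_\pm(h_\pm)=\lambda,\qquad h=\min(h_-,h_+),\qquad N=n\lambda h^{1-2m},\tag{2}$$

with $h=h_+$ if $x=0$. When $h=h_+$ we have $N=nF_+(h_+)$.

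*Condition* 2. As $n\to\infty$, $\lambda\to0$, $nF_\pm(h_\pm)\to\infty$ and, for every $\varepsilon>0$,

$$\sup_{t\ge\varepsilon h_\pm}|F_{n\pm}(t)/F_\pm(t)-1|\to0 .\tag{3}$$

*Condition* 3. For some $\varepsilon_0>0$, $Kh^{1+\varepsilon_0}\to\infty$.

Condition 1 implies that $F_\pm(2t)\le CF_\pm(t)$ for all $t>0$, so $nF_\pm(h_\pm)\to\infty$ gives $nF_\pm(\varepsilon h_\pm)\to\infty$. Thus (3) is automatic for the quantile design $\mu([0,x_i])=i/n$, for which $|F_{n\pm}-F_\pm|\le2/n$.

For a random sample from $\mu$, the ratio $F_{n\pm}/F_\pm$ is a reversed martingale in $t$. By Doob's inequality the supremum in (3) is $O_{\rm pr}[\{nF_\pm(\varepsilon h_\pm)\}^{-1/2}]$; compare Wellner (1978). Every subsequence then has a further subsequence along which (3) holds almost surely. Hence, if the assumptions on the errors hold conditionally on the design and uniformly in it, the expansions below hold in probability for the conditional mean and variance, and the normal limits hold unconditionally.

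### 2·2. The equivalent kernel

We estimate $f$ at points $z_n\in[0,1]$ with $z_n-x=O(h)$. To identify limits, suppose that

$$\frac{h_+}{h_-}\to r\in[0,1],\qquad\frac{z_n-x}{h}\to\zeta,\qquad\frac{F_\pm(h_\pm t)}{F_\pm(h_\pm)}\to\nu_\pm([0,t]),\tag{4}$$

the last at continuity points, for measures $\nu_\pm$ on $[0,\infty)$. If $x=0$, omit the first requirement and put $r=0$. The $\nu_\pm$ are one-sided versions of the tangent measures of Preiss (1987). By Helly's theorem, every subsequence has a further subsequence along which (4) holds, possibly after left and right are interchanged.

Define a measure $\nu$ on the line by

$$\int u\,d\nu=\int u(t)\,d\nu_+(t)+r^{2m-1}\int u(-t/r)\,d\nu_-(t),$$

where the second term is absent if $r=0$. Let $\mathcal H$ consist of the functions that are locally in the Sobolev space $H^m$ and have finite energy $\|u\|^2=\int(u^{(m)})^2+\int u^2d\nu$. The equivalent kernel is the unique $G\in\mathcal H$ such that

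$$\int G^{(m)}u^{(m)}+\int Gu\,d\nu=u(\zeta)\qquad(u\in\mathcal H).\tag{5}$$

When $r=0$, $G$ is a polynomial of degree less than $m$ to the left of $\min(\zeta,0)$. Let $\mathcal D$ be the constant value of $G^{(m-1)}$ there. At an interior point this polynomial tail is damped by the sparse data on the left, but only on the longer scale $h_-$. The damping is described by the function $\phi$ on $[0,\infty)$ that minimizes $\int_0^\infty(\phi^{(m)})^2+\int\phi^2d\nu_-$ subject to

$$\phi^{(j)}(0)=0\quad(0\le j<m-1),\qquad\phi^{(m-1)}(0)=1 .$$

Proposition A3 shows that $G$ and $\phi$ are well defined, as are the constants

$$\mathcal V=\int G^2d\nu,\qquad\mathcal B=\begin{cases}(-1)^{m-1}r^m\int_{-\infty}^\infty G(t)\,dt,&r>0,\\[2pt] \mathcal D\int_0^\infty\phi(t)\,dt,&r=0.\end{cases}\tag{6}$$

### 2·3. Estimation at interior points

**Theorem 1.** *Let $x\in(0,1)$, let $f$ have $2m$ continuous derivatives near $x$, let Conditions 1–3 hold, and let $z_n-x=O(h)$. Then (1) has a unique minimizer for large $n$, and the following statements hold.*

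(i) *The bias of $\hat f(z_n)$ is $O\{(h_-h_+)^m+K^{-p-1}\}$, its variance is of exact order $N^{-1}$, and*

$$\{\hat f(z_n)-E\hat f(z_n)\}/\{\operatorname{var}\hat f(z_n)\}^{1/2}$$

*converges in distribution to a standard normal variable.*

(ii) *If (4) also holds, then $Nw_i(z_n)-G\{(x_i-x)/h\}\to0$ uniformly over $|x_i-x|\le Lh$ for each fixed $L$, and*

$$E\hat f(z_n)-f(z_n)=(h_-h_+)^m\{\mathcal Bf^{(2m)}(x)+o(1)\}+O(K^{-p-1}),\tag{7}$$

$$N\operatorname{var}\hat f(z_n)\to\mathcal V\sigma^2(x)>0.\tag{8}$$

All proofs are given in the Appendix. The two terms in (7) are the shrinkage bias and the modelling bias. Neither $\mathcal B$ nor $\mathcal V$ depends on $p$ or $K$, and there is no upper bound on $K$. When $r=0$, the data on the sparse side make no contribution to the limiting variance, yet they affect the order of the bias.

*Example* 1. Suppose that $\mu$ is doubling, meaning that the masses of adjacent subintervals of $[0,1]$ of equal length have uniformly bounded ratio. Such measures can be singular (Beurling & Ahlfors, 1956). Condition 1 then holds at every $x$, and $h_-$ and $h_+$ have the same order at interior points. Under the other assumptions of Theorem 1, $\hat f(x)$ is asymptotically normal at every $x\in(0,1)$, with bias $O(h^{2m}+K^{-p-1})$ and variance of order $1/\{n\mu([x-h,x+h])\}$.

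### 2·4. Estimation at the boundary

By symmetry it is enough to treat the left endpoint.

**Theorem 2.** *Let $x=0$, let $f$ have $m$ continuous derivatives near $0$, let Conditions 1–3 hold, and let $0\le z_n=O(h)$. Then the conclusions of Theorem 1 hold with $(h_-h_+)^m$ replaced by $h^m$ in part* (i)*, and with (7) replaced by*

$$E\hat f(z_n)-f(z_n)=h^m\{\mathcal Df^{(m)}(0)+o(1)\}+O(K^{-p-1}).\tag{9}$$

## 3. Regularly varying designs

### 3·1. Overview

Suppose now that $F_\pm$ is regularly varying at zero with index $a_\pm>0$, that is, $F_\pm(st)/F_\pm(s)\to t^{a_\pm}$ as $s\downarrow0$. A density behaving like $|t-x|^{a-1}$ has index $a$. Condition 1 holds, and $\nu_\pm([0,t])=t^{a_\pm}$.

For $a>0$ put $d=2m-1+a$ and

$$\omega_k(a)=\Big(\frac{d^{1-a}}a\Big)^{1/d}\,\frac{\Gamma\{(2m-k)/d\}}{\Gamma(1-k/d)}\qquad(k=0,\ldots,2m-1).$$

These numbers are positive, and all equal $1$ when $a=1$. Let $Z$ be the set of the $m$ points $\exp\{\mathrm i\pi(m-1-2l)/d\}$, $l=0,\ldots,m-1$, and define

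$$\Pi_r(w)=\prod_{z\in Z}(w-z)(w+rz),\qquad S_r(a)=(-1)^{m-1}\sum_{z\in Z}\frac1{\Pi_r'(z)} .$$

For $m=1$ and $m=2$ respectively,

$$S_r(a)=\frac1{1+r},\qquad S_r(a)=\frac{2\cos(\pi/d)}{(1+r)\{1+2r\cos(2\pi/d)+r^2\}} .$$

Write $d_\pm=2m-1+a_\pm$. Since $\log h_\pm/\log\lambda\to1/d_\pm$, the case $r>0$ can occur only if $a_-=a_+$.

### 3·2. Explicit mean and variance

**Theorem 3.** *Let $F_\pm$ be regularly varying with indices $a_\pm>0$, let $\lambda\to0$, and let (4) hold with $\zeta=0$. For every $m\ge1$ and $r\in[0,1]$, the constants in Theorems 1 and 2 are*

$$\mathcal B=(-1)^{m-1}\prod_{k=0}^{m-1}\omega_k(a_-)\prod_{k=m}^{2m-1}\omega_k(a_+),\qquad\mathcal V=\frac{2m-1}{d_+}\,S_r(a_+)\prod_{k=1}^{2m-1}\omega_k(a_+),$$

*and, when $r=0$,*

$$\mathcal D=(-1)^{m-1}\prod_{k=m}^{2m-1}\omega_k(a_+).$$

The constant $\mathcal B$ never vanishes and does not involve $r$. The leading shrinkage bias therefore depends on the two bandwidths only through their geometric mean.

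*Example* 2. Suppose that the distribution function of $\mu$ has right and left derivatives $A_+\ge A_->0$ at $x$. Then $a_\pm=1$, $h_\pm\sim(\lambda/A_\pm)^{1/(2m)}$ and $r=(A_-/A_+)^{1/(2m)}$. The leading shrinkage bias and the leading variance are

$$(-1)^{m-1}\frac{\lambda f^{(2m)}(x)}{(A_-A_+)^{1/2}},\qquad\frac{2m-1}{2m}\,\frac{S_r(1)\sigma^2(x)}{nA_+h_+}.$$

If $A_-=A_+$, then $G$ is Silverman's kernel, with Fourier transform $(1+s^{2m})^{-1}$. For an arbitrary design density, this case applies at almost every point where the density is positive. No derivative of the density enters the bias, in contrast to the result of Li & Ruppert (2008, Theorem 5) for knots at quantiles. Taking $m=1$ and $A_\pm=1$ gives their bias $h^2f^{(2)}(x)$ and variance $\sigma^2(x)/(4nh)$.

*Example* 3. Let $m=1$ and let the density be proportional to $|t-x|$ near $x$, so that $a_\pm=2$ and $r=1$. The double-exponential kernel is replaced by a multiple of the Airy function $\mathrm{Ai}(2^{1/3}|t|)$. The constants are $\mathcal B=6^{-2/3}\Gamma(1/3)\approx0{\cdot}811$ and $\mathcal V\approx0{\cdot}181$.

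## 4. Rates of convergence and design adaptivity

Let $x\in(0,1)$ and $F_\pm(t)\sim A_\pm t^{a_\pm}$ as $t\downarrow0$, with $A_\pm>0$. Label the sides so that $0<a_+\le a_-$, with $A_+\ge A_-$ if the exponents are equal. Put

$$\rho=m\Big(1+\frac{2m-1+a_+}{2m-1+a_-}\Big)\in(m,2m].$$

**Theorem 4.** *Let the design be the quantile design of such a $\mu$, or a random sample from it as in § 2·1, and let $f$ have $2m$ continuous derivatives near $x$. Suppose that $h_+\sim h_0n^{-1/(2\rho+a_+)}$ and $K\sim Cn^\gamma$, where $h_0,C>0$ and*

$$\gamma>\frac{\max\{1,\rho/(p+1)\}}{2\rho+a_+}.\tag{10}$$

*Then $n^{\rho/(2\rho+a_+)}\{\hat f(x)-f(x)\}$ converges in distribution to a normal variable whose mean and variance are*

$$\mathcal B\,(A_+/A_-)^{m/d_-}h_0^\rho f^{(2m)}(x),\qquad\mathcal V\sigma^2(x)/(A_+h_0^{a_+}),$$

*with $\mathcal B$ and $\mathcal V$ as in Theorem 3. If $f^{(2m)}(x)\ne0$, no deterministic choice of $\lambda$ and $K$ satisfying Conditions 2 and 3 and $K^{-p-1}=o(h_+^\rho)$ gives a conditional mean squared error of smaller order than $n^{-2\rho/(2\rho+a_+)}$.*

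For Gaussian errors and a random design whose density is a power of $|t-x|$ on each side, the minimax rate for smoothness $2m$ is $n^{-2m/(4m+a_+)}$. A local polynomial that uses only the denser side attains it (Gaïffas, 2005, Theorem 1 and § 5.1). Within the range of tuning in Theorem 4, the P-spline attains this rate if and only if $a_-=a_+$.

Thus a zero or pole with the same exponent on both sides costs nothing beyond what every estimator must pay. Unequal exponents cost a power of $n$, and as $a_-\to\infty$ the rate approaches the boundary rate $n^{-m/(2m+a_+)}$.

*Example* 4. Let $m=1$, and let the density be constant to the right of $x$ and vanish linearly from the left. Then $\rho=5/3$ and the rate is $n^{-5/13}$. The minimax rate is $n^{-2/5}$ and the boundary rate is $n^{-1/3}$.

## 5. Concluding remarks

### 5·1. The number of knots

When $a_\pm=1$, (10) reads $\gamma>\max\{1,2m/(p+1)\}/(4m+1)$. This gives the thresholds $2/5$, $4/9$ and $1/5$ in Theorems 1, 2 and 4 of Li & Ruppert (2008). For $p\ge1$ it is weaker than the condition $\gamma>(m+1)/(4m+1)$ of Xiao et al. (2012).

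The modelling term in (7) cannot be dropped in general. Suppose that $p<2m$, that $f^{(p+1)}(x)\ne0$, and that (7) holds without this term whenever $\zeta=0$. Take a difference of order $p+1$, with step $\{(p+3)K\}^{-1}$, inside a knot interval containing $x$. This annihilates both $E\hat f$ and the leading term of (7), and shows that $K^{-p-1}=o\{(h_-h_+)^m\}$.

### 5·2. Comparisons with other approaches

Describing a spline smoother through a Green's function or a reproducing kernel is well established for regular designs; see Silverman (1984), Nychka (1995), Abramovich & Grinshtein (1999) and Eggermont & LaRiccia (2006). The use of an auxiliary spline of degree $m$ to turn the difference penalty into an integral follows Wang et al. (2011).

For our designs the matrix of the normal equations need not be close to a Toeplitz matrix, even locally, so its inverse cannot be read off from characteristic roots. We use instead a discrete form of the cut-off estimates of elliptic regularity theory (Giaquinta, 1983), at two scales when $r=0$. Theorem 3 rests on the classical solution of differential equations by Mellin–Barnes integrals (Paris & Kaminski, 2001). For $m=1$, the half-line problem with regularly varying mass is familiar from the spectral theory of strings (Kasahara, 1975).

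### 5·3. Cases not covered

Condition 1 excludes the edge of an interior gap in the design, Cantor-type supports and densities that vanish faster than every power. We have also not treated data-driven penalties or the regime in which $Kh$ is bounded. In particular, the last assertion of Theorem 4 says nothing about splines with few knots.

## Appendix

### Technical details

Throughout, $C$ denotes positive constants that do not depend on $n$, and statements are made for all large $n$. Until part (i) of Theorems 1 and 2 is reached, we assume (4). We take $h=h_+$, which changes $h$ and $N$ only by factors tending to $1$. Put $r_n=h_+/h_-$, $\zeta_n=(z_n-x)/h$ and $\delta=(Kh)^{-1}$.

Let $\Phi_j$ be the centred cardinal B-spline of degree $j$. Let $\xi_k=\{k-(p+1)/2\}/K$ be the centre of $B_k$, and let $\tau_k=(\xi_k-x)/h$. For a sequence $b$ indexed by $\mathbb Z$, define

$$s_b(t)=\sum_kb_k\Phi_p\{(t-\tau_k)/\delta\},\qquad u_b(t)=\sum_kb_k\Phi_m\{(t-\tau_k)/\delta\}.$$

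The derivative $u_b^{(j)}$ is a spline with coefficients $\delta^{-j}\Delta^jb_k$. A B-spline coefficient is bounded by a constant times the supremum of the spline on the support of that B-spline (de Boor, 2001, Ch. X–XI). Hence

$$\int(u_b^{(m)})^2=\delta^{1-2m}\sum_k(\Delta^mb_k)^2,\qquad\delta^{-j}|\Delta^jb_k|\le C\sup_{|t-\tau_k|\le C\delta}|u_b^{(j)}(t)|\quad(j<m).\tag{A1}$$

Both families of B-splines sum to one. Applying the inequality in (A1), with $j=0$, to the sequence $b_k-u_b(t)$ gives

$$|s_b(t)-u_b(t)|^2\le C\delta\int_{t-C\delta}^{t+C\delta}(u_b')^2 .\tag{A2}$$

Let $\nu_n$ put mass $1/N$ at each point $(x_i-x)/h$, and define

$$\langle b,c\rangle=\int u_b^{(m)}u_c^{(m)}+\int s_bs_c\,d\nu_n,\qquad E_b(J)=\int_J(u_b^{(m)})^2+\int_Js_b^2\,d\nu_n .$$

The same notation will be used for other equally spaced grids and other measures.

Let $\nu_n^\pm$ be the measures on $[0,\infty)$ with distribution functions $F_{n\pm}(h_\pm t)/F_\pm(h_\pm)$. By (2), $\nu_n$ equals $\nu_n^+$ on $[0,\infty)$, and on $(-\infty,0)$ it is the image of $r_n^{2m-1}\nu_n^-$ under $t\mapsto-t/r_n$. By (3) and (4), $\nu_n^\pm\to\nu_\pm$ and $\nu_n\to\nu$ vaguely. Conditions 1 and 2 give $\alpha>0$ and, for each $\eta\in(0,1)$, a constant $c_\eta>0$ such that

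$$\nu_n^\pm([0,t])\le Ct^\alpha\quad(t\ge1),\qquad\nu_n^\pm((t-\eta t,t])\ge c_\eta\quad(1\le t\le h_\pm^{-1/2}).\tag{A3}$$

The limits $\nu_\pm$ satisfy bounds of the same form for all $t\ge1$. Doubling also gives $F_\pm(t)\ge t^\alpha/C$ for $t\le1$, so that, when $x>0$,

$$h^{2m-1}\ge\lambda\ge h_-^{2m-1+\alpha}/C.\tag{A4}$$

**Proposition A1.** *Let $J$ be an interval of length $\ell$ whose $2m+1$ equal parts each have mass at least $\varepsilon\ell^{1-2m}$, where $0<\varepsilon\le1$. If $\delta/\ell$ is small enough, then*

$$\ell^{2j+1-2m}\sup_J|u_b^{(j)}|^2\le C\varepsilon^{-1}E_b(J)\qquad(0\le j<m).$$

*Both $C$ and the bound on $\delta/\ell$ depend only on $m$ and $p$. The inequality also holds with $s_b$ and $u_b$ replaced by a single function in $H^m(J)$.*

*Proof.* By scaling, take $\ell=1$. Each of the $m$ even-numbered parts contains a point $t_l$ with $s_b(t_l)^2\le\varepsilon^{-1}E_b(J)$. These points are at least $1/(2m+1)$ from each other and from the ends of $J$.

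Put $X=\max_{j<m}\sup_J|u_b^{(j)}|$. Taylor's formula, with Lagrange interpolation of the Taylor polynomial at the $t_l$, gives $X\le C\{E_b(J)^{1/2}+\max_l|u_b(t_l)|\}$. By (A2),

$$|u_b(t_l)|\le|s_b(t_l)|+C\delta^{1/2}\{X+E_b(J)^{1/2}\}.$$

The term in $X$ is absorbed when $\delta$ is small. For a single function this last step is unnecessary. □

**Proposition A2.** *Fix one side, with bandwidth $h_*=h_\pm$, measure $\nu_n^\pm$ and grid spacing $\delta_*=(Kh_*)^{-1}$. Let $R\ge1$ be fixed. Suppose that sequences $b=b(n)$ of finite energy satisfy $E_b((R,\infty))\le C$, and that $\langle b,c\rangle=0$ for every $c$ of finite energy such that $s_c$ and $u_c$ vanish on $(-\infty,R]$. Then, for every $M>0$,*

$$E_b((t,\infty))+|u_b(t)|\le C_Mt^{-M}\qquad(R\le t\le3/h_*).$$

*Proof.* Write $E(t)=E_b((t,\infty))$. By Condition 3 we can fix $\vartheta\in(0,1/2)$ so that $T_n=h_*^{-\vartheta}$ satisfies $\delta_*^2T_n^{2m+\alpha}\to0$.

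Fix an integer $q$, and divide $(t,2t]$ into $q$ intervals $J$ of length $\ell=t/q$. By (A3) there is a constant $t_q\ge\max(q,R)$ such that Proposition A1 applies to each $J$, with $\varepsilon=1$, whenever $t_q\le t\le T_n$.

Let $\chi$ be a smooth function that rises from $0$ to $1$ within the middle third of $J$, with $|\chi^{(j)}|\le C\ell^{-j}$, and put $c_k=\chi(\tau_k)b_k$. Then $s_c$ and $u_c$ vanish to the left of $J$, and agree with $s_b$ and $u_b$ to its right.

Expand $\delta_*^{-m}\Delta^mc_k$ by Leibniz's rule for differences. One term is $\chi(\tau_k)\delta_*^{-m}\Delta^mb_k$. The others vanish unless $\tau_k$ is within $C\delta_*$ of the middle third, and are at most $C\ell^{-1/2}E_b(J)^{1/2}$ in absolute value by (A1) and Proposition A1. Thus $\int_J(u_c^{(m)})^2\le CE_b(J)$. The same two results give

$$|s_c-\chi s_b|\le C(\delta_*/\ell)\,\ell^{m-1/2}E_b(J)^{1/2}.$$

Since $1\le\ell\le T_n$ and $J$ has mass at most $CT_n^\alpha$,

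$$\int_Js_c^2\,d\nu_n^\pm\le(2+C\delta_*^2T_n^{2m+\alpha})E_b(J)\le3E_b(J).$$

Now $\langle b,c\rangle=0$ and the Cauchy–Schwarz inequality show that the energy of $b$ to the right of $J$ is at most $C_0E_b(J)$, where $C_0$ does not depend on $q$. Summing over the $q$ intervals gives

$$E(2t)\le(C_0/q)E(t)\qquad(t_q\le t\le T_n).$$

Taking $q\ge2^MC_0$ and iterating, we obtain $E(t)\le C_Mt^{-M}$ for $R\le t\le T_n$. Proposition A1, applied to $(t,2t]$, gives bounds of the same form for $|u_b^{(j)}(t)|$, $j<m$.

For $T_n<t\le3/h_*$ we have $E(t)\le E(T_n)$, and Taylor's formula at $T_n$ gives $|u_b(t)|\le C_Mt^mT_n^{-M}$. Since $t\le3T_n^{1/\vartheta}$ and $M$ is arbitrary, the result follows. □

**Proposition A3.** *The functions $G$ and $\phi$ exist and are unique. Among functions of finite energy, $G$ is determined by (5) for $u\in C_c^\infty(\mathbb R)$, and $\phi$ is determined by its initial values and the equation*

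$$\int\phi^{(m)}u^{(m)}+\int\phi u\,d\nu_-=0\qquad\{u\in C_c^\infty(0,\infty)\}.\tag{A5}$$

*On each half-line that carries mass, these functions and their first $m-1$ derivatives decrease faster than every power.*

*Proof.* By Proposition A1 and Taylor's formula, the energy controls the $H^m$ norm on every bounded interval. Hence $\mathcal H$ and its analogue on $[0,\infty)$ are Hilbert spaces in which the functionals $u^{(j)}(t)$, $j<m$, are continuous. This gives existence and uniqueness.

For the characterizations it suffices to show that smooth functions of compact support are dense. From now on let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Multiply $u$ by $\chi(|t|/L)$. On a half-line with mass, Proposition A1 on $(L,2L]$ or its reflection bounds the energy of the error by a constant times the energy of $u$ beyond $L$, which tends to zero.

On a half-line without mass, first truncate $u^{(m)}$, so that $u$ is eventually a polynomial of degree less than $m$. Cutting off that polynomial costs energy $O(1/L)$. Finally, mollify. For (A5), use also that a function in $H^m(0,L)$ whose derivatives of orders $0,\ldots,m-1$ vanish at both ends is an $H^m$ limit of functions in $C_c^\infty(0,L)$.

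The decay follows from the proof of Proposition A2, with the product of the cut-off and the function in place of $c$. There is then no discretization error, and so no restriction $t\le T_n$. □

**Proposition A4.** *For large $n$, (1) has a unique minimizer and $w_i(z_n)=N^{-1}s_g\{(x_i-x)/h\}$, where $g$ satisfies*

$$\langle g,c\rangle=s_c(\zeta_n)\tag{A6}$$

*for every $c$ of finite energy. Moreover, the following hold for every $M>0$.*

(i) *On bounded intervals, $u_g\to G$ weakly in $H^m$ and $s_g\to G$ uniformly. For $0\le t\le3/h$,*

$$E_g((t,\infty))+|u_g(t)|\le C_M(1+t)^{-M}.$$

(ii) *If $x>0$, then $v_n(t)=r_n^{m-1}u_g(-t/r_n)$ satisfies $|v_n(t)|\le C_M(1+t)^{-M}$ for $0\le t\le3/h_-$. For each $t>0$, it converges to $r^{m-1}G(-t/r)$ if $r>0$, and to $(-1)^{m-1}\mathcal D\phi(t)$ if $r=0$.*

*Proof.* Extend each vector $(b_1,\ldots,b_{K+p})$ to $\mathbb Z$ by making all additional $m$th differences zero. Since $\lambda^*/N=\delta^{1-2m}$, the quadratic part of (1) is $N\langle b,b\rangle$. Proposition A1 on $(1,2]$ and Taylor's formula give

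$$\|u_b\|_{H^m(-L,L)}^2\le C_L\langle b,b\rangle\tag{A7}$$

for every $L$. The form is therefore positive definite, and the normal equations give the stated weights. Equation (A6) extends to all $c$ because both sides involve only $c_1,\ldots,c_{K+p}$.

By (A2), (A6) and (A7), $\langle g,g\rangle=s_g(\zeta_n)\le C\langle g,g\rangle^{1/2}$, so $\langle g,g\rangle\le C$. Every subsequence thus has a further one along which, on bounded intervals, $u_g$ converges weakly in $H^m$ and strongly in $C^{m-1}$. By (A2), $s_g$ has the same locally uniform limit. The limit has finite energy by lower semicontinuity.

For $\psi\in C_c^\infty(\mathbb R)$ take $c_k=\psi(\tau_k)$. Then $s_c\to\psi$ and $u_c^{(m)}\to\psi^{(m)}$ uniformly, with bounded supports, so (A6) passes to the limit. By Proposition A3 the limit is $G$. Fix $R\ge\sup_n|\zeta_n|+2$. Proposition A2 and (A7) complete the proof of (i).

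For (ii), note that $v_n$ is the degree-$m$ spline with coefficients $r_n^{m-1}g_k$ on the grid $-r_n\tau_k$, whose spacing is $(Kh_-)^{-1}$. Its energy on an interval $J\subset(0,\infty)$, computed with $\nu_n^-$, is

$$r_n^{-1}E_g(-J/r_n).\tag{A8}$$

If $r>0$, this is bounded, and (ii) follows from (i) and Proposition A2 with $2R$ in place of $R$.

Suppose that $r=0$. We first show that

$$E_g((-\infty,-R-1))\le Cr_n.\tag{A9}$$

Let $P$ be the polynomial of degree less than $m$ that interpolates $g_k$ at the $m$ smallest grid points $\tau_k\ge-R$. Its coefficients are bounded, by Newton's formula, (A1) and (A7). Put $c_k=g_k$ if $\tau_k\ge-R$, and $c_k=P(\tau_k)\chi(-r_n\tau_k)$ otherwise. Since $s_c(\zeta_n)=s_g(\zeta_n)$, (A6) gives $\langle g,c-g\rangle=0$, and hence $\langle g,g\rangle\le\langle c,c\rangle$.

Cancel from this inequality the integrals with respect to $\nu_n$ over $[0,\infty)$, and the squared differences that involve only points $\tau_k\ge-R$. What remains on the left is at least the left side of (A9).

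Every remaining difference on the right is a difference of $P(t)\chi(-r_nt)$. The $m$th derivative of this function is $O(r_n)$ and is supported on an interval of length $1/r_n$, so these differences contribute $O(r_n)$. On the negative half-line $|s_c|\le Cr_n^{1-m}$, and $s_c$ vanishes to the left of $-3/r_n$. Since $\nu_n([-3/r_n,0))\le Cr_n^{2m-1}$, the remaining integral is also $O(r_n)$. This proves (A9).

By (A8) and (A9), $v_n$ has bounded energy to the right of $t_n=r_n(R+1)$, and $t_n\to0$. Also,

$$v_n^{(j)}(t_n)=(-1)^jr_n^{m-1-j}u_g^{(j)}(-R-1),$$

which tends to $0$ for $j<m-1$ and to $(-1)^{m-1}\mathcal D$ for $j=m-1$. On $[0,t_n]$, $v_n$ is bounded by (A7). Taylor's formula and Proposition A2 now give the bound in (ii).

Replace $v_n$ on $[0,t_n]$ by its Taylor polynomial of degree $m-1$ at $t_n$. The resulting functions are bounded in $H^m(0,L)$ for every $L$. Any weak limit has finite energy and the initial values of $(-1)^{m-1}\mathcal D\phi$. It satisfies (A5), by the argument used for (i), because $-r_n\zeta_n\to0$. Proposition A3 identifies the limit. □

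*Proof of Theorems* 1 *and* 2. We begin with part (ii). The assertion about the weights is contained in Proposition A4.

*Variance.* By (A1), the bounds on $u_g$ in Proposition A4 also hold for $s_g(t)$ when $|t|\le2/h$, and for $g_k$ when $|\tau_k|\le2/h$. Together with (A3) they give, for all $L\ge0$,

$$\begin{aligned}\int_{t>L}(|s_g|+s_g^2)\,d\nu_n&\le C_M(1+L)^{-M},\\ \int_{t<-L/r_n}(|s_g|+s_g^2)\,d\nu_n&\le C_Mr_n(1+L)^{-M}.\end{aligned}\tag{A10}$$

The second integral is absent when $x=0$. These bounds, locally uniform convergence of $s_g$ and vague convergence of $\nu_n$ yield

$$N\operatorname{var}\hat f(z_n)=\int s_g(t)^2\sigma^2(x+ht)\,d\nu_n(t)\to\sigma^2(x)\int G^2d\nu .$$

Taking $c_k\equiv1$ in (A6) gives $\int s_g\,d\nu_n=1$. Hence $\int G\,d\nu=1$ and $\mathcal V>0$, which proves (8).

*Normality.* We have $\sum_iw_i^2=O(1/N)$ and, if $x>0$,

$$N\max_iw_i^2\le Cr_n^{2-2m}/N=Cr_n/\{nF_-(h_-)\}\to0 .$$

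If $x=0$, the bound is $C/N$. Uniform integrability of the $\epsilon_i^2$ now gives Lindeberg's condition.

*Bias.* Let $l=2m$ if $x>0$, and $l=m$ if $x=0$. Choose $f_0\in C^l(\mathbb R)$, supported in $[x-1,x+1]$, that agrees with $f$ on a neighbourhood of $x$ in $[0,1]$.

We use a standard quasi-interpolant; see de Boor (2001, Ch. XII). On polynomials of degree at most $p$, the map $P\mapsto\sum_{k\in\mathbb Z}P(\xi_k)B_k$ preserves the leading term and commutes with translation by $1/K$. Its inverse is therefore a polynomial in that translation. Thus there are constants $\theta_0,\ldots,\theta_p$, independent of $K$ and with sum one, such that the rule $\beta_k=\sum_j\theta_jf_0(\xi_{k-j})$ reproduces these polynomials. Taylor's formula gives

$$\sup_t|f_0(x+ht)-s_\beta(t)|=O(K^{-p-1}+K^{-l})=O(K^{-p-1})+o(h^l).$$

By (A6) with $c=\beta$, the bias equals

$$\int s_g(t)\{f(x+ht)-s_\beta(t)\}\,d\nu_n(t)+\{s_\beta(\zeta_n)-f(z_n)\}-\int u_g^{(m)}u_\beta^{(m)} .\tag{A11}$$

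By (A10), replacing $f$ by $f_0$ in the first integral causes an error smaller than every power of the larger bandwidth, which is $o(h^l)$ by (A4). Also $\int|s_g|\,d\nu_n\le C$. The first two terms of (A11) are therefore $O(K^{-p-1})+o(h^l)$.

Let $x>0$. Since $\beta$ has finite support, summation by parts turns the last term of (A11) into

$$(-1)^{m-1}\delta^{1-2m}\sum_kg_k\Delta^{2m}\beta_{k+m}=(-1)^{m-1}h^{2m}\,\delta\sum_{|\tau_k|\le2/h}g_k\{f_0^{(2m)}(\xi_k)+o(1)\},$$

where the $o(1)$ is uniform in $k$. Proposition A4 gives $\delta\sum_{|\tau_k|\le2/h}|g_k|\le Cr_n^{-m}$, and $h^{2m}r_n^{-m}=(h_-h_+)^m$. By uniform continuity of $f_0^{(2m)}$, the sum may be replaced by an integral against $u_g$. The expression is then $(-1)^{m-1}(h_-h_+)^m$ times

$$r_n^m\int_0^\infty u_g(t)f_0^{(2m)}(x+ht)\,dt+\int_0^\infty v_n(t)f_0^{(2m)}(x-h_-t)\,dt+o(1).$$

By Proposition A4 and dominated convergence, this tends to $(-1)^{m-1}\mathcal Bf^{(2m)}(x)$ in both cases of (6). This proves (7).

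Let $x=0$. Then $u_\beta^{(m)}(t)=h^m\{f_0^{(m)}(ht)+o(1)\}$ uniformly, and $u_\beta^{(m)}$ vanishes for $t>2/h$. The function $u_g^{(m)}$ vanishes for $t<-C\delta$, and

$$\int_t^{2t}|u_g^{(m)}|\le\{tE_g((t,\infty))\}^{1/2}.$$

By Proposition A4(i), the last term of (A11) is $-h^m\{f^{(m)}(0)\int G^{(m)}+o(1)\}$. Since $G^{(m-1)}(t)\to0$ as $t\to\infty$, we have $\int G^{(m)}=-\mathcal D$. This proves (9).

*Part* (i). Every subsequence has a further subsequence along which (4) holds, after a reflection if necessary. Along it, the minimizer is eventually unique, the bias has the stated order, $N\operatorname{var}\hat f(z_n)$ has a finite positive limit, and the normal limit holds. These conclusions therefore give part (i) for the full sequence. □

Theorem 3 requires the decaying solutions of one differential equation. Fix $a>0$. Let $\mathcal T$ be the complex span of the functions $s\mapsto z^{-s}$, $z\in Z$, with principal arguments.

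**Proposition A5.** *There are positive numbers $e_{-1},e_0,\ldots,e_{2m-1}$, with $e_{k-1}/e_k=\omega_k(a)$, that have the following property. For each $T\in\mathcal T$ there is a solution $U_T$ of*

$$(-1)^mU^{(2m)}+at^{a-1}U=0\qquad(t>0),$$

*rapidly decreasing at infinity with all its derivatives, such that*

$$U_T^{(k)}(0+)=(-1)^ke_kT(-k)\quad(0\le k<2m),\qquad\int_0^\infty U_T=e_{-1}T(1).$$

*Proof.* Put

$$\mathcal M(s)=\Big(\frac{d^{2m}}a\Big)^{s/d}T(s)\prod_{j=0}^{2m-1}\Gamma\Big(\frac{s+j}d\Big),\qquad U_T(t)=\frac1{2\pi\mathrm i}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}\mathcal M(s)t^{-s}ds .$$

By Stirling's formula, in vertical strips $|\mathcal M(s)|$ is at most a power of $|s|$ times $\exp(-\pi|\Im s|/d)$ for large $|\Im s|$. We may therefore differentiate under the integral and move the line of integration. There are no poles with $\Re s>0$, so moving the line to the right gives rapid decrease.

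Since $T(s+d)=(-1)^{m-1}T(s)$, we have

$$a\mathcal M(s+d)=(-1)^{m-1}s(s+1)\cdots(s+2m-1)\mathcal M(s),$$

which gives the differential equation. Mellin inversion gives $\int_0^\infty U_T=\mathcal M(1)$, so we take $e_{-1}=(d^{2m}/a)^{1/d}\prod_{j=1}^{2m}\Gamma(j/d)$.

Because $d>2m-1$, the only possible poles with $\Re s>-d$ are simple ones at $0,-1,\ldots,1-2m$. Move the line to an abscissa between $-d$ and $1-2m$. The remaining integral and its first $2m-1$ derivatives tend to zero with $t$. The residues give the stated initial values, with

$$e_k=(-1)^kk!\,d\,\Big(\frac{d^{2m}}a\Big)^{-k/d}\prod_{0\le j<2m,\;j\ne k}\Gamma\Big(\frac{j-k}d\Big).$$

The ratio $e_{-1}/e_0$ is immediate, and the others follow from $-k\Gamma(-k/d)=d\,\Gamma(1-k/d)$. □

*Proof of Theorem* 3. Let $Q$ be a monic polynomial of degree $q$ with simple nonzero roots $w$. The residue theorem gives

$$\sum_w\frac{w^k}{Q'(w)}=\begin{cases}-1/Q(0),&k=-1,\\0,&0\le k\le q-2,\\1,&k=q-1.\end{cases}\tag{A12}$$

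The points of $Z$ have positive real parts, and their product is $1$.

Suppose first that $r>0$, so that $a_-=a_+=a$. The $2m$ roots of $\Pi_r$ are distinct, and $\Pi_r(0)=(-r)^m$. Separating the roots in $Z$ from those in $-rZ$ defines $T_\pm\in\mathcal T$ through

$$W(k)=\frac{(-1)^{m-1}}{e_{2m-1}}\sum_{\Pi_r(w)=0}\frac{w^k}{\Pi_r'(w)}=T_+(-k)-(-r)^kT_-(-k).$$

Consider the function equal to $U_{T_+}(t)$ for $t>0$ and to $U_{T_-}(-rt)$ for $t<0$. The density of $\nu$ is $at^{a-1}$ on the right and $ar^d|t|^{a-1}$ on the left, so this function solves the homogeneous form of (5) away from zero.

Its $k$th derivative jumps at zero by $(-1)^ke_kW(k)$. By (A12), the jump is $0$ for $0\le k\le2m-2$ and $(-1)^m$ for $k=2m-1$. Integration by parts and Proposition A3 show that the function is $G$. Consequently

$$\int G=e_{-1}\{T_+(1)+r^{-1}T_-(1)\}=e_{-1}W(-1)=r^{-m}\frac{e_{-1}}{e_{2m-1}},$$

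which gives $\mathcal B$. Also,

$$G(0)=e_0T_+(0)=S_r(a_+)\,e_0/e_{2m-1}.\tag{A13}$$

Now let $r=0$, take $a=a_+$, and put $Q(w)=\prod_{z\in Z}(w-z)$. Then $Q(0)=(-1)^m$, and $\Pi_0'(z)=z^mQ'(z)$ for $z\in Z$. Define

$$T_+(-k)=\frac{(-1)^{m-1}}{e_{2m-1}}\sum_{z\in Z}\frac{z^{k-m}}{Q'(z)} .$$

By (A12), the derivatives of $U_{T_+}$ of orders $m,\ldots,2m-2$ vanish at zero, and the derivative of order $2m-1$ equals $(-1)^m$. Hence $U_{T_+}$, continued to the left by its Taylor polynomial of degree $m-1$, is $G$. Equation (A13) remains valid, and the first case of (A12) gives $\mathcal D=(-1)^{m-1}e_{m-1}/e_{2m-1}$.

With $a=a_-$ instead, and the corresponding $Z$, $Q$ and $e_k$, take

$$T(-k)=\frac{(-1)^{m-1}}{e_{m-1}}\sum_{z\in Z}\frac{z^k}{Q'(z)}.$$

By (A12), $U_T$ has the initial values of $\phi$, so it equals $\phi$, and $\int\phi=e_{-1}T(1)=e_{-1}/e_{m-1}$. The formulae for $\mathcal B$ and $\mathcal D$ follow from $e_{k-1}/e_k=\omega_k(a)$.

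Finally, in both cases $G$ maximizes $2u(0)-\|u\|^2$ over $\mathcal H$, and $\nu$ is homogeneous of degree $a_+$. Write $I=\int(G^{(m)})^2$. Taking $u(t)=G(ct)$ shows that $c^{2m-1}I+c^{-a_+}\mathcal V$ is smallest at $c=1$, so $(2m-1)I=a_+\mathcal V$. By (5), $I+\mathcal V=G(0)$. Thus $\mathcal V=(2m-1)G(0)/d_+$, and (A13) completes the proof. □

*Proof of Theorem* 4. By (2), $A_+h_+^{d_+}\sim A_-h_-^{d_-}$. Hence (4) holds, with $r=(A_-/A_+)^{1/d_+}$ if $a_+=a_-$ and $r=0$ otherwise, and

$$(h_-h_+)^m\sim(A_+/A_-)^{m/d_-}h_+^\rho,\qquad N\sim nA_+h_+^{a_+}.$$

For the stated bandwidth, $N$ is of order $(h_-h_+)^{-2m}$. Both $N$ and $nF_-(h_-)\sim N(h_+/h_-)^{2m-1}$ therefore diverge, and Condition 2 follows as in § 2·1. Inequality (10) gives Condition 3 and $K^{-p-1}=o(h_+^\rho)$. Theorems 1 and 3 now give the limit.

For any tuning allowed in the last assertion, (7), (8) and $\mathcal B\ne0$ show that the conditional mean squared error is of exact order $h_+^{2\rho}+(nh_+^{a_+})^{-1}$, in probability if the design is random. This is at least a constant times $n^{-2\rho/(2\rho+a_+)}$. □

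## References

Abramovich, F. & Grinshtein, V. (1999). Derivation of equivalent kernel for general spline smoothing: a systematic approach. *Bernoulli* **5**, 359–79.

Beurling, A. & Ahlfors, L. (1956). The boundary correspondence under quasiconformal mappings. *Acta Math.* **96**, 125–42.

Claeskens, G., Krivobokova, T. & Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika* **96**, 529–44.

de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. New York: Springer.

Eggermont, P. P. B. & LaRiccia, V. N. (2006). Equivalent kernels for smoothing splines. *J. Integral Equat. Appl.* **18**, 197–225.

Eilers, P. H. C. & Marx, B. D. (1996). Flexible smoothing with B-splines and penalties (with Discussion). *Statist. Sci.* **11**, 89–121.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Meth. Statist.* **14**, 1–27.

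Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton: Princeton University Press.

Hall, P., Marron, J. S., Neumann, M. H. & Titterington, D. M. (1997). Curve estimation when the design density is low. *Ann. Statist.* **25**, 756–70.

Kasahara, Y. (1975). Spectral theory of generalized second order differential operators and its applications to Markov processes. *Japan. J. Math.* **1**, 67–84.

Li, Y. & Ruppert, D. (2008). On the asymptotics of penalized splines. *Biometrika* **95**, 415–36.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* **23**, 1175–97.

Paris, R. B. & Kaminski, D. (2001). *Asymptotics and Mellin–Barnes Integrals*. Cambridge: Cambridge University Press.

Preiss, D. (1987). Geometry of measures in $R^n$: distribution, rectifiability, and densities. *Ann. Math.* **125**, 537–643.

Schwarz, K. & Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika* **103**, 121–31.

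Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12**, 898–916.

Wang, X., Shen, J. & Ruppert, D. (2011). On the asymptotics of penalized spline smoothing. *Electron. J. Statist.* **5**, 1–17.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahr. verw. Geb.* **45**, 73–88.

Xiao, L. (2019). Asymptotic theory of penalized splines. *Electron. J. Statist.* **13**, 747–94.

Xiao, L., Li, Y., Apanasovich, T. V. & Ruppert, D. (2012). Local asymptotics of P-splines. arXiv:1201.0708.
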